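\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{a4wide,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathbb C}
\newcommand{\one}{\mathbf 1}
\newcommand{\bG}{\mathbf G}
\newcommand{\cL}{\mathcal L}
\newcommand{\hD}{\widehat D}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}

\title{Pure point spectrum for the local limit of contracted L\'evy tensors with small tail index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
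\begin{abstract}
Contracting a L\'evy tensor of order $p$ along the constant vector gives a heavy-tailed symmetric matrix, whose local limit is an operator on a Poisson weighted infinite hypertree. For $p=2$, symmetric entries and small tail index $\alpha$, this operator is known to have a delocalized phase around the origin. We prove that this phase disappears for every $p\geq3$: if $\alpha$ is below a threshold depending only on $p$, the operator almost surely has an orthonormal basis of exponentially decaying eigenvectors.

The proof compares the resolvent, uniformly in the energy, with a max-min recursion on the hypertree. As an application, for the same $p$ and $\alpha$, a wave packet evolved by the $N\times N$ contraction stays concentrated on boundedly many coordinates, the limit $N\to\infty$ being taken before the long-time limit.
\end{abstract}
\tableofcontents

\section{Introduction and main results}

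\subsection{General framework}

\paragraph{Contracted L\'evy tensor.}
Fix $p\geq3$, $\alpha\in(0,1)$ and $\theta\in[0,1]$, and write $d=p-1$. Let $x$ be a real random variable such that $\P(|x|\geq u)$ is regularly varying of index $-\alpha$ and $\P(x>u)/\P(|x|>u)\to\theta$. Set $a_n=\inf\{u:\P(|x|\geq u)\leq1/n\}$. The L\'evy tensor $T_N$ is the symmetric tensor of order $p$ and dimension $N$ whose entries are, up to symmetry, independent copies of $x/a_{N^{p-1}}$. Following Bonnin and Imbert \cite{BI}, we consider its contraction
\[
(A_N)_{a,b}=\sum_{j_1,\ldots,j_{p-2}}(T_N)_{a,b,j_1,\ldots,j_{p-2}} .
\]

\paragraph{Poisson weighted infinite hypertree.}
Let
\[
\Lambda(dw)=\alpha|w|^{-1-\alpha}\big(\theta\one_{w>0}+(1-\theta)\one_{w<0}\big)dw .
\]
Attach to a root $o$ one hyperedge $e$ for each point $w_e$ of a Poisson process of intensity $\Lambda$. Each of these hyperedges consists of $o$ and $d$ new vertices, which are called children of $o$. Repeat the construction independently at every new vertex, and let $|v|$ be the generation of $v$. On the $\ell^2$ space of the vertices, define
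\[
\langle\delta_u,A\delta_v\rangle=
\begin{cases}w_e&\text{if $u\neq v$ belong to a common hyperedge $e$,}\\0&\text{otherwise.}\end{cases}
\]
This operator is essentially self-adjoint (Lemma \ref{lem:sa}). Up to a constant factor, it is the local limit of $A_N$ (Section \ref{sec:app}).

\paragraph{The question.}
The work \cite{BI} studies the global spectrum of truncations of $A_N$. We ask about localization. When $p=2$, $A_N$ is a L\'evy matrix. For symmetric entries, it keeps a delocalized phase near the origin however small $\alpha$ is \cite{ABL}. Is this still true when the matrix comes from a tensor of higher order?

\subsection{Main results}

The answer is negative for every order $p\geq3$.

\begin{theorem}\label{thm:main}
For every $p\geq3$ there are $\alpha_0,c>0$ such that the following holds for all $\alpha\leq\alpha_0$ and $\theta\in[0,1]$. Almost surely, $A$ has an orthonormal basis of eigenvectors, and each vector $\varphi$ of this basis satisfies
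\[
\sum_v\exp\big(c\,\alpha^{-2/3}|v|\big)\,|\varphi(v)|^2<\infty .
\]
In particular, the spectrum is pure point on the whole real line and there is no mobility edge.
\end{theorem}

\begin{corollary}\label{cor:N}
Let $p\geq3$ and $\alpha\leq\alpha_0$. For every $\epsilon>0$ there is an integer $k$ such that, for every $s<\infty$,
\[
\liminf_{N\to\infty}\P\Big(\exists S\subset[N]:\ |S|\leq k,\ \sup_{|u|\leq s}\|\one_{S^c}\,e^{iuA_N}e_1\|\leq\epsilon\Big)\geq1-\epsilon .
\]
\end{corollary}

The threshold $\alpha_0$ comes from a compactness argument and is not explicit. We make no claim about individual eigenvectors of $A_N$ at finite $N$.

\paragraph{Mechanism.}
Consider a hyperedge of weight $w$ whose children have Green functions $G_j$, and its contribution $\Sigma$ to the self-energy of the parent. For $p=2$ one has $\Sigma=w^2G_1$, so a relative change of $G_1$ is always passed on. For $p\geq3$ there are two new regimes.
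\begin{itemize}
\item If $|wG_j|\gg1$ for $k\geq2$ children, then $\Sigma\approx-wk/(k-1)$. The hyperedge forgets its children, and this produces localization.
\item If this holds for exactly one child, it may happen that $\Sigma\approx-1/G_2$. The hyperedge then copies the value of another child, and its weight supplies no randomness. This is the main difficulty.
\end{itemize}
Section \ref{sec:trop} studies the recursion obtained formally at $\alpha=0$. It shows that copying is subcritical and that the linearized recursion is a strict contraction. Section \ref{sec:nocancel} shows that this recursion governs the resolvent at all energies. Theorem \ref{thm:main} is proved in Section \ref{sec:pp} and Corollary \ref{cor:N} in Section \ref{sec:app}.

\subsection{Relation to previous works}

\paragraph{Contracted tensors.}
The hypertree above is the $p$-PWIT suggested in the last remark of \cite{BI}. We know of no earlier localization result for it, or for $A_N$, when $p\geq3$. The Anderson model on trees of cliques is studied with the cavity method in \cite{PT}. That model has an independent random potential, whereas $A$ has none.

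\paragraph{L\'evy matrices.}
A mobility edge for every $\alpha<1$ was predicted in \cite{CB,TBT}, and the limiting operator was constructed in \cite{BCC}. Bordenave and Guionnet proved a form of localization at large energies for $\alpha<2/3$ \cite{BG13}. They also proved delocalization at small energies for all but countably many $\alpha$ \cite{BG17}, and GOE statistics near the origin were obtained in \cite{ALY}. The closest work is that of Aggarwal, Bordenave and Lopatto \cite{ABL}. For small $\alpha$ they prove that there is a mobility edge, of order $|\log\alpha|^{-2/\alpha}$, with delocalization below it. Thus Theorem \ref{thm:main} is false for $p=2$. Their formula for the edge relies on stable laws, and the self-energy is not stable when $p\geq3$.

\paragraph{Methods.}
We use the linear stability criterion of \cite{AAT}, fractional moments \cite{AM,AW}, and an averaging argument in the spirit of \cite{SW}. Three further ideas appear in \cite{ABL}: weighting the fractional moments by the diagonal Green function, replacing sums by maxima for small $\alpha$, and arguing by continuity from large energies. Our use of the fixed point density as a test function is close to W\"astlund's analysis of the minimum matching \cite{W}.

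\section{The limiting operator}

In this section we derive the resolvent recursion. Throughout the paper,
\[
t=|w|^{-\alpha},\qquad [g]=|g|^{\alpha/2}.
\]
Under $\Lambda$, the variable $t$ has Lebesgue measure on $(0,\infty)$, and $[w]=t^{-1/2}$. The letter $C$ denotes constants depending only on $p$.

One step of the proof requires a regularization. For $\varepsilon\in[0,1]$, let $\chi_v=1+\varepsilon U_v$, where the $U_v$ are independent and uniform on $[0,1]$. The operator $A^\varepsilon$ is obtained by multiplying the entries of $A$ between $v$ and its children by $\sqrt{\chi_v}$, for every $v$. Thus $A^0=A$.

\subsection{Self-adjointness}

\begin{lemma}\label{lem:sa}
Almost surely, $A^\varepsilon$ is essentially self-adjoint on finitely supported vectors. This remains true after deleting any set of hyperedges.
\end{lemma}

\begin{proof}
We adapt the argument of \cite{BCC}. At each vertex $v$, select the $n_v$ heaviest hyperedges leading to its children, where $n_v$ is minimal such that the remaining ones satisfy $\sum w_e^2\leq L$. The $k$-th smallest value of $t$ exceeds $k/2$ for all $k$ beyond an index with exponential tails. Hence $\E n_v<\infty$, and $\E n_v\to0$ as $L\to\infty$. Choose $L$ with $d\,\E n_v<1$. The selected hyperedges form finite clusters, so they define a block diagonal operator with finite blocks. The others define a bounded operator: its parent-to-child part has norm at most $\sqrt{2dL}$, and its part between siblings has norm at most $d\sqrt L$.
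\end{proof}

\subsection{The resolvent recursion}

Let $A_v$ be the restriction of $A^\varepsilon$ to $v$ and its descendants. For $z\in\C_+$ put
\[
G_v=\langle\delta_v,(z-A_v)^{-1}\delta_v\rangle=\frac1{z-\xi_v},\qquad V_v=[G_v].
\]
We drop the index to denote a generic copy. For a finite family $g=(g_i)$ of complex numbers, define
\[
D(w;g)=\sum_I(1-|I|)\prod_{i\in I}wg_i,\qquad
\Sigma(w;g)=\frac{w^2\sum_jg_j\prod_{k\neq j}(1+wg_k)}{D(w;g)},
\]
where $I$ ranges over all sets of indices. If $P(w)=\prod_i(1+wg_i)$, then $D=P-wP'$ and $\Sigma=w^2P'/D$. It follows that
\begin{equation}\label{eq:DD}
D(w;g_0,g)=D(w;g)\,\big(1-g_0\Sigma(w;g)\big).
\end{equation}

\begin{lemma}\label{lem:rec}
For a hyperedge $e\ni o$ with weight $w$ and children $1,\ldots,d$, write $\bG=(G_1,\ldots,G_d)$ and $\Sigma_e=\Sigma(w;\bG)$. Then $\Im\Sigma_e<0$ and $\xi_o=\chi_o\sum_{e\ni o}\Sigma_e$. If $\varepsilon=0$, the vector $\psi=(z-A)^{-1}\delta_o$ is proportional to $(z-A_j)^{-1}\delta_j$ on the subtree of $j$, and
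\[
\frac{\psi_j}{\psi_o}=\frac{wG_j\prod_{k\neq j}(1+wG_k)}{D(w;\bG)}.
\]
\end{lemma}

\begin{proof}
Let $\psi=(z-A^\varepsilon)^{-1}\delta_o$ and $\Psi=\sqrt{\chi_o}\,\psi_o+\sum_{j=1}^d\psi_j$. By Lemma \ref{lem:sa}, the restriction of $\psi$ to the subtree of $j$ is $w(\Psi-\psi_j)(z-A_j)^{-1}\delta_j$. Hence $\psi_j=y_j\Psi$, with $y_j=wG_j/(1+wG_j)$. Put $S=\sum_jy_j$. Then $\Im(S/w)<0$, $1-S=D/P$ and $\Psi=\sqrt{\chi_o}\,\psi_o/(1-S)$. Since $\Sigma_e=wS/(1-S)=w^2/(w/S-w)$, the equation at the root gives the claim.
\end{proof}

We compute expected sums over $e\ni o$ with the Mecke formula \cite[Theorem 4.1]{LP}. This amounts to adding one hyperedge at the root and integrating its weight against $\Lambda$. We write $G_0=1/(z-\xi_0)$ for the value at the root before the addition, $V_0=[G_0]$ and $\chi=\chi_o$. The variables $G_0,G_1,\ldots,G_d$ are independent copies of $G$. By \eqref{eq:DD}, the value after the addition is
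\begin{equation}\label{eq:Go}
G_o=G_0\,\frac{D(w;\bG)}{D(w;\chi G_0,\bG)}.
\end{equation}
For $\varepsilon=0$ we also set
\begin{equation}\label{eq:rho}
\rho=\Big|\frac{\psi_1^2\,G_o}{\psi_o^2\,G_1}\Big|
=\frac{w^2|G_0G_1|\prod_{k=2}^d|1+wG_k|^2}{|D(w;\bG)|\,|D(w;G_0,\bG)|}.
\end{equation}

\section{The max-min recursion}\label{sec:trop}

In this section we replace every sum in the preceding formulas by its largest term. Nothing here depends on $\alpha$.

\subsection{One hyperedge}

Let $x_{(1)}\geq x_{(2)}$ be the two largest entries of a family $x$ of positive numbers, and let $\hD(t;x)=\max_{|I|\neq1}\prod_{i\in I}(x_i/\sqrt t)$. For $x=(x_1,\ldots,x_d)$, the counterparts of $1/[\Sigma]$ and $[\rho]$ are
\[
\tau=\max\Big(\frac t{x_{(1)}},\ \min(\sqrt t,x_{(2)})\Big),\qquad
R=\frac{x_0x_1\prod_{k=2}^d\max(1,x_k^2/t)}{t\,\hD(t;x)\,\hD(t;x_0,x)}.
\]

\begin{lemma}\label{lem:one}
Let $m\geq m'$ be the two largest of $x_2,\ldots,x_d$, with $m'=0$ if $d=2$.
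\begin{enumerate}
\item[(i)] We have
\[
\frac{\hD(t;x)}\tau=\frac1{\sqrt t}\max_{I\neq\emptyset}\prod_{i\in I}\frac{x_i}{\sqrt t},\qquad
\hD(t;x_0,x)=\hD(t;x)\max(1,x_0/\tau).
\]
\item[(ii)] We have $R=\min(1,x_1/x_-,x_+/x_1)\,\min(1,x_0/\tau)$, where
\[
[x_-,x_+]=\begin{cases}[m,\,t/m]&\text{if }t\geq m^2,\\ [m'\vee(t/m),\,\sqrt t]&\text{if }m'^2\leq t<m^2,\\ \{\sqrt t\}&\text{if }t<m'^2.\end{cases}
\]
If $y$ is the point of $[x_-,x_+]$ closest to $x_1$, then $\tau=t/y$ in the first case and $\tau=y$ in the other two.
\item[(iii)] Put $s=t/(x_1\vee m)$. The measure $R^2(x_0\wedge\tau)\,dt$ is at most $x_1\,dt$ on $\{t<m^2\}$, and at most $x_1x_0\min(1,x_0/s)^2\,ds$ on $\{t\geq m^2\}$. Its total mass is at most $x_1(m^2+2x_0^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
From the definitions,
\[
\big(\hD(t;x),\tau\big)=\begin{cases}
(1,\ t/x_{(1)})&\text{if }t\geq x_{(1)}x_{(2)},\\
(x_{(1)}x_{(2)}/t,\ x_{(2)})&\text{if }x_{(2)}^2\leq t\leq x_{(1)}x_{(2)},\\
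\big(\prod_i\max(1,x_i/\sqrt t),\ \sqrt t\big)&\text{if }t\leq x_{(2)}^2.
\end{cases}
\]
This gives the first identity in (i). The second follows by separating the sets $I$ that contain $0$. Consequently
\[
R=\frac{x_1\tau\prod_{k\geq2}\max(1,x_k^2/t)}{t\,\hD(t;x)^2}\,\min(1,x_0/\tau).
\]
Substituting the three values above, for $x_1$ below, inside and above $[x_-,x_+]$, gives (ii). For $t<m^2$, (ii) yields $R\tau\leq x_1$. For $t\geq m^2$, it yields $\tau\geq s$ and $\min(1,x_1/x_-)=x_1/(x_1\vee m)$. This proves (iii).
\end{proof}

\subsection{Fixed points}

Let $\ell\in(0,\infty]$; it plays the role of $1/[z]$. In this subsection, $V$ is a positive integrable random variable and $V_1,\ldots,V_d$ are independent copies of it. With $x=(V_1,\ldots,V_d)$, set
\[
H(v)=\E\,\mathrm{Leb}\{t:\tau\leq v\}=\E[vV_{(1)};V_{(2)}\leq v]+v^2\,\P(V_{(2)}>v).
\]
We call $V$ an \emph{$\ell$-fixed point} if $V\leq\ell$ and $F(v):=\P(V>v)=e^{-H(v)}$ for $v<\ell$. Equivalently, $V$ has the law of $\ell\wedge\min_{e\ni o}\tau_e$. Define
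\[
q=1-F,\qquad\phi(x)=x\,\E(V-x)^+,\qquad\kappa=d(d-1)\,\phi\,F\,q^{d-2},
\]
\[
\cL_1k(x)=d\int_0^\ell v\,F(v)\,q(x\wedge v)^{d-1}k(v)\,dv,\qquad\cL k=\cL_1k+\kappa k .
\]
The function $\kappa$ is the branching number of the copying regime.

\begin{proposition}\label{prop:trop}
There is $\kappa_0<1$, depending only on $p$, such that every $\ell$-fixed point has the following properties.
\begin{enumerate}
\item[(i)] $\E V\leq2$ and $\E V^2\leq C$.
\item[(ii)] $V$ has no atom in $(0,\ell)$, and $\kappa\leq\kappa_0$.
\item[(iii)] There are a continuous function $k:[0,\infty]\to(0,\infty)$ and $\lambda<1$ with $\cL k\leq\lambda k$.
\end{enumerate}
\end{proposition}

\begin{proof}
As measures on $(0,\infty)$,
\begin{equation}\label{eq:dH}
dH=a(v)\,dv+\E[v(V_{(1)}-v);V_{(2)}\in dv],
\end{equation}
where $a(v)=\E[V_{(1)};V_{(2)}\leq v]+2v\,\P(V_{(2)}>v)$. For $v\geq x$ we have $a(v)\geq x\,\P(V_{(1)}>x)=x(1-q(x)^d)$. Therefore, for $x<\ell$ and $v\geq x$,
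\begin{equation}\label{eq:phi}
F(v)\leq F(x)\,e^{-(v-x)x(1-q(x)^d)},\qquad\phi(x)\leq\frac{F(x)}{1-(1-F(x))^d}\leq1 .
\end{equation}

(i) We may assume $\ell>1$. Taking $x=1$ gives $\E V\leq2$. Then $H(1)\leq\E V_{(1)}\leq2d$, so $F(1)\geq e^{-2d}$. Now \eqref{eq:phi} gives an exponential tail that is uniform in $\ell$.

(ii) Fix $x\in(0,\ell)$. By \eqref{eq:dH}, the jump of $H$ at $x$ is
\begin{equation}\label{eq:jump}
\log\frac{F(x-)}{F(x)}=\int_{F(x)}^{F(x-)}d(d-1)\,\phi(x)\,(1-u)^{d-2}\,du .
\end{equation}
Suppose first that $d\geq3$. Let $u\in[F(x),1)$ and $y=u/(1-u)$. The function $u/(1-(1-u)^d)$ is increasing, so \eqref{eq:phi} gives
\[
d(d-1)\,\phi(x)\,u(1-u)^{d-2}\leq\frac{2\binom d2y^2}{(1+y)^d-1}\leq\frac2{1+2/\sqrt3}<1 .
\]
Here we used $dy+\binom d3y^3\geq2\big(d\binom d3\big)^{1/2}y^2\geq\frac2{\sqrt3}\binom d2y^2$. The choice $u=F(x)$ bounds $\kappa(x)$. Moreover, the integrand in \eqref{eq:jump} is smaller than $1/u$, which forces $F(x-)=F(x)$.

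Suppose now that $d=2$. Then $H(x)\geq2q(x)\,x\,\E[V;V>x]>2q(x)\phi(x)$, that is,
\[
2\phi(x)<\frac{\log(1/F(x))}{1-F(x)} .
\]
By concavity of the logarithm, \eqref{eq:jump} again forces $F(x-)=F(x)$. For $x\leq1/8$ we have $\kappa(x)\leq2\phi(x)\leq4x\leq1/2$. For $x\geq1/8$, the bound $H(x)\geq x^2F(x)$ gives $F(x)\leq e^{-F(x)/64}$, so $F(x)$ is bounded away from $1$. Hence so is $\kappa\leq F\log(1/F)/(1-F)$.

Finally, $\kappa=0$ on $[\ell,\infty)$.

(iii) The function $\kappa$ extends continuously to $[0,\infty]$. On $(0,\ell)$ we have $dq=F\,dH$, so \eqref{eq:dH} reads $(1-\kappa)\,dH=a\,dv$. Thus $H'=a/(1-\kappa)$ is bounded. Since $FH'$ is the density of $V$ on $(0,\ell)$,
\[
\cL_1H'(x)=\E[V_{(1)};V_{(2)}\leq x,\ V_{(1)}<\ell].
\]
It follows that, for $0<x<\ell$,
\begin{equation}\label{eq:kill}
f(x):=a(x)-\cL_1H'(x)\geq2x\,\P(V_{(2)}>x)>0 .
\end{equation}
For $\epsilon>0$ set $k=(\cL_1H'+\epsilon)/(1-\kappa)$, which is continuous and positive on $[0,\infty]$. On $(0,\ell)$ we have $H'-k=(f-\epsilon)/(1-\kappa)$. Hence
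\[
k-\cL k=\epsilon+\cL_1\Big[\frac f{1-\kappa}\Big]-\epsilon\,\cL_1\Big[\frac1{1-\kappa}\Big].
\]
The function $\cL_1[1/(1-\kappa)]$ is bounded and tends to $0$ at the origin. The function $\cL_1[f/(1-\kappa)]$ is nondecreasing and positive on $(0,\infty]$. For small $\epsilon$ we therefore get $k-\cL k\geq\epsilon/2$ everywhere. As $k$ is bounded, this proves (iii).
\end{proof}

\begin{remark}
The right side of \eqref{eq:kill} comes from the regime in which a hyperedge forgets its children. It has no analogue for $p=2$.
\end{remark}

\section{Absence of cancellations}\label{sec:nocancel}

In this section we justify the replacement of sums by maxima. Put $\gamma=\alpha^{1/3}$, and assume from now on that $\gamma\leq1/(2p)$. As $\alpha\to0$, we have $C^\gamma\to1$ and $\gamma/\alpha\to\infty$.

\subsection{Averaging over a weight}

For a polynomial $f(w)=\sum c_kw^k$, let $\|f\|_w=\max_k|c_kw^k|$. A \emph{dyadic interval} is a set $J=\pm[2^n,2^{n+1}]$ of positive $\Lambda$-measure, and $\langle\cdot\rangle_J$ is the $\Lambda$-average over $J$. Order a family $g$ by decreasing modulus, and set
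\[
\Delta(w;g)=\hD(t;[g])^{2/\alpha},\qquad
\Gamma(g)=\min\Big(\frac{|g_{(1)}|}{|g_{(2)}|},\ \frac{|g_{(2)}|}{|\sum_{i\geq2}g_{(i)}|}\Big).
\]

\begin{lemma}\label{lem:poly}
\begin{enumerate}
\item[(i)] If $f\neq0$ has degree at most $p$, then $\langle(\|f\|_w/|f(w)|)^\gamma\rangle_J\leq C^\gamma$.
\item[(ii)] Let $g$ have between $2$ and $p$ entries, and let $D=D(\cdot\,;g)$. If $|wg_{(2)}|\geq1$, then $\|D\|_w\geq\Delta/C$. Otherwise,
\[
\|D\|_w\geq\max\Big(1,\ \frac1C\Big|w^2g_{(1)}\sum_{i\geq2}g_{(i)}\Big|\Big).
\]
In both cases, $\Delta\leq C\,\Gamma(g)\|D\|_w$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If the $\zeta_i$ are the roots of $f$, then $\|f\|_w/|f(w)|\leq2^p\prod_i\max(|w|,|\zeta_i|)/|w-\zeta_i|$. The square root of each factor has a bounded average over $J$. H\"older's inequality gives the claim for the exponent $1/(2p)$, and Jensen's inequality gives it for $\gamma$.

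(ii) Put $u_i=wg_{(i)}$. Let $e_k$ be the elementary symmetric functions of all the $u_i$, and $e_k'$ those of $u_2,u_3,\ldots$ We have $\|D\|_w\geq\max_{k\neq1}|e_k|\geq1$ and $e_{k+1}=u_1e_k'+e'_{k+1}$.

If $|u_2|<1$, the case $k=1$ gives the stated bound. Then $\Delta=\max(1,|u_1u_2|)\leq|u_1/u_2|$, and the bound involving $\Gamma$ follows.

If $|u_2|\geq1$, then $\Delta=\prod_i\max(1,|u_i|)\leq C\max_k|e_k|$, since the Mahler measure of a polynomial is at most its $\ell^2$ norm. We are done unless $\Delta\leq C|u_1|$, which forces $|u_2|\leq C$. In that case all the $e'_k$ are bounded. Moreover $\max_{k\geq1}|e_k'|\geq1/p$, because $u_2$ is a root of modulus at least $1$ of the monic polynomial with coefficients $\pm e_k'$. Hence $\|D\|_w\geq|u_1|/C$.
\end{proof}

When we apply (i) inside an integral against $\Lambda$, the other factors will vary by a ratio at most $C$ on each dyadic interval, before being raised to a small power.

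\subsection{Admissible parameters}

Let $K>1$ be a constant, to be chosen in Proposition \ref{prop:improve}. We write $C_K$ for constants depending on $p$ and $K$.

\begin{definition}
The parameters $(\alpha,\theta,\varepsilon,z)$ are \emph{admissible} if
\[
Q:=\sup_{|r|\geq|z|/4}\E\Big|\frac r{r-\xi}\Big|^\gamma\leq K\qquad\text{and}\qquad\E V\leq3 .
\]
\end{definition}

Taking $r=z$ shows that admissible parameters satisfy
\begin{equation}\label{eq:zG}
\E|zG|^\gamma\leq K .
\end{equation}
We say that $G$ is \emph{pinned} if $|\xi|\leq|z|/2$. In that case $\Re(zG)\geq2/3$ and $|zG|\leq2$.

\begin{lemma}\label{lem:Gamma}
Assume that the parameters are admissible.
\begin{enumerate}
\item[(i)] For every $c\in\C$,
\[
\E\Big[\Big(\frac{\max(|c|,|G|)}{|c+G|}\Big)^\gamma;\ G\text{ not pinned}\Big]\leq6^\gamma(2+K).
\]
\item[(ii)] Let $g$ have between $2$ and $p$ entries. If one entry is an arbitrary nonzero number and the others are independent copies of $G$, then $\E\,\Gamma(g)^\gamma\leq C_K$.
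\end{enumerate}
\end{lemma}

\begin{proof}
(i) We may assume $c\neq0$. The ratio is at most $1+|c/(c+G)|=1+|z-\xi|/|r-\xi|$, with $r=z+1/c$. If $|r|\geq|z|/4$, use $|z-\xi|\leq|r-\xi|+5|r|$ and $Q\leq K$. Otherwise, when $G$ is not pinned, $|z-\xi|\leq3|\xi|\leq6|r-\xi|$.

(ii) Let $I$ be the set of entries other than $g_{(1)}$ whose modulus is at least $|g_{(2)}|/(10p)$. There are four cases.
\begin{itemize}
\item If $I$ has one element, then $\Gamma\leq2$.
\item If $I$ contains a random entry $g_k$ that is not pinned, then $\Gamma\leq10p\,|g_k|/|g_k+c|$. Here $c$ is the sum of the entries other than $g_k$ and $g_{(1)}$. Sum over the possible positions of these two entries and apply (i).
\item If $I$ consists of pinned random entries, then $\Re(z\sum_{i\geq2}g_{(i)})\geq2/3-1/5$, so $\Gamma\leq5$.
\item Otherwise, $I$ contains the fixed entry and a pinned one. Then $g_{(1)}$ is random and $\Gamma\leq2|zg_{(1)}|$, so \eqref{eq:zG} applies.\qedhere
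\end{itemize}
\end{proof}

For a hyperedge at the root, evaluate $\tau$ and $R$ at $x_i=V_i$, and put
\[
Y_1=\frac{C\Delta(w;\bG)}{|D(w;\bG)|},\qquad Y_2=\frac{C\Delta(w;\chi G_0,\bG)}{|D(w;\chi G_0,\bG)|},\qquad Y=Y_1Y_2 .
\]
For $C$ large enough we have $Y_1,Y_2\geq2$. Moreover \eqref{eq:Go}, \eqref{eq:rho} and Lemma \ref{lem:one}(i) give
\begin{equation}\label{eq:compare}
|\chi\Sigma|\leq Y_1\tau^{-2/\alpha},\qquad
Y^{-\alpha/2}\leq\frac{V_o}{V_0\wedge\tau}\leq Y^{\alpha/2},\qquad
\rho\leq YR^{2/\alpha}.
\end{equation}
By Lemma \ref{lem:poly}, for every dyadic interval $J$,
\begin{equation}\label{eq:Y}
\langle Y_1^\gamma\rangle_J\leq C\,\Gamma(\bG)^\gamma,\qquad
\langle Y^{\gamma/2}\rangle_J\leq\Theta:=C\big(\Gamma(\bG)\Gamma(\chi G_0,\bG)\big)^{\gamma/2}.
\end{equation}
By Lemma \ref{lem:Gamma}(ii), admissible parameters satisfy $\E[\Gamma(\bG)^\gamma\mid G_i]\leq C_K$ for each $i$, and $\E\Theta\leq C_K$. When $\varepsilon=0$, they also satisfy $\E[\Theta\mid G_1]\leq C_K$.

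\begin{lemma}\label{lem:limit}
\begin{enumerate}
\item[(i)] The variables $1/V$ are tight over all admissible parameters for which $[z]$ stays bounded.
\item[(ii)] Consider admissible parameters with $\alpha_n\to0$ and $\ell_n:=1/[z_n]\to\ell\in[0,\infty]$. Then $\limsup_n\E V^j<\infty$ for every $j$. If $\ell=0$, these moments tend to $0$. If $\ell>0$, every limit law of $V$ is an $\ell$-fixed point.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $2\leq j\leq2\gamma/\alpha$. By subadditivity and \eqref{eq:compare},
\begin{equation}\label{eq:lower}
V_o^{-j}\leq[z]^j+\sum_{e\ni o}Y_{1,e}^{j\alpha/2}\tau_e^{-j}.
\end{equation}
Since $\tau\geq t/V_{(1)}$, the number $\mathcal N_L$ of hyperedges with $\tau_e\leq L$ has mean at most $3dL$. Let $\mathcal R_L$ be the contribution of the other hyperedges to \eqref{eq:lower}. Conditioning on $G_i$ and using \eqref{eq:Y},
\[
\E\mathcal R_L\leq\sum_{i=1}^d\E\int\min(1/L,V_i/t)^jY_1^{j\alpha/2}\,d\Lambda\leq C_KL^{1-j}.
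\]
Taking $j=2$ and $L$ small proves (i).

(ii) By \eqref{eq:zG}, $\E(V/\ell_n)^{2\gamma/\alpha}\leq K$. This settles the statements on moments when $\ell<\infty$. Suppose that $\ell=\infty$. By (i) there is $c\in(0,1)$ with $\P(c\leq V\leq1/c)\geq1/2$. Let $s\geq1$. Except with probability $e^{-s/2^d}$, some hyperedge has $t\leq s$ and all its $V_i$ in $[c,1/c]$, and hence $\tau\leq s/c$. By \eqref{eq:compare} and \eqref{eq:Y},
\[
\P(V_o>s^2/c)\leq e^{-s/2^d}+\E\,\#\{e:t_e\leq s,\ Y_e^{\alpha/2}>s\}\leq e^{-s/2^d}+C_Ks^{1-\gamma/\alpha}.
\]
So the moments are bounded in this case too.

Now let $\ell>0$, and assume that $V$ converges in law. The limit is positive by (i). Put $\widehat V=\ell_n\wedge\min_e\tau_e$. By uniform integrability, $\P(\widehat V>v)\to e^{-H(v)}$ at the continuity points $v<\ell$ of $H$, where $H$ is computed from the limit law. It remains to show that $V_o/\widehat V\to1$ in probability.

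The expected number of hyperedges with $\tau_e\leq L$ and $t_e>T$ is at most $\E(LV_{(1)}-T)^+$, which is uniformly small for large $T$. Also, \eqref{eq:Y} shows that $\max_{t_e\leq T}Y_e^\alpha\to1$ in probability. Since $\min_e\tau_e$ is tight, \eqref{eq:compare} and \eqref{eq:zG} give $V_o\leq(1+o_\P(1))\widehat V$.

Conversely, fix $L$ and $j$. On $\{\widehat V\leq L/2\}$, outside an event of vanishing probability, \eqref{eq:lower} gives
\[
(\widehat V/V_o)^j\leq1+2\mathcal N_L+(L/2)^j\mathcal R_L .
\]
The mean of the right side is bounded independently of $j$. Letting $n$, then $j$, then $L$ tend to infinity gives $\widehat V\leq(1+o_\P(1))V_o$.
\end{proof}

\subsection{All energies are admissible}

\begin{proposition}\label{prop:improve}
There are $K>1$ and $\alpha_1>0$, depending only on $p$, such that admissible parameters with $\alpha\leq\alpha_1$ satisfy $Q<K$ and $\E V<3$.
\end{proposition}

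\begin{proof}
Consider admissible parameters with $\alpha_n\to0$, and numbers $r=r_n$ with $|r|\geq|z|/4$. Passing to a subsequence, we assume that $\ell_n\to\ell$, that $v_n:=1/[r]\to v\in[0,\ell]$, and that $V$ converges in law. Lemma \ref{lem:limit} and Proposition \ref{prop:trop} give $\lim\E V\leq2$. We shall prove that
\begin{equation}\label{eq:goal}
\limsup_n\E\Big|\frac r{r-\xi}\Big|^\gamma\leq C_0+\kappa_0(2+K),
\end{equation}
where $C_0$ depends only on $p$. It is then enough to choose $K$ larger than the right side, which is possible because $\kappa_0<1$.

\emph{Step 1: reduction to one hyperedge.} If $|\xi_o|\leq|r|/2$, then $|r/(r-\xi_o)|\leq2$. Otherwise, $|r|\leq2\sum_e\min(|r|,|\chi\Sigma_e|)$. The Mecke formula gives
\[
\E\Big|\frac r{r-\xi}\Big|^\gamma\leq2^\gamma+2^\gamma\,\E\int\Big(\frac{\min(|r|,|\chi\Sigma|)}{|r-\xi_0-\chi\Sigma|}\Big)^\gamma d\Lambda .
\]
Put $g_0=\chi/(r-\xi_0)$, $x_0=[g_0]$ and $\delta=\min(1,|rg_0|)$. By \eqref{eq:DD},
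\[
X:=\frac{\chi\Sigma}{r-\xi_0-\chi\Sigma}=\frac{D(w;\bG)-D(w;g_0,\bG)}{D(w;g_0,\bG)}.
\]
The fraction in the integral is at most $\min(|X|,|rg_0||1+X|)\leq2\max(1\wedge|X|,\delta|X|)$. Let $X_0$ be obtained from $X$ by replacing the numerator and the denominator by their norms $\|\cdot\|_w$. Lemma \ref{lem:poly}(i) gives
\begin{equation}\label{eq:step1}
\E\Big|\frac r{r-\xi}\Big|^\gamma\leq C^\gamma\Big(1+\E\int\max(1\wedge X_0,\delta X_0)^\gamma\,d\Lambda\Big).
\end{equation}
Since $|z-\xi_0|\leq|r-\xi_0|+5|r|$, we also have
\begin{equation}\label{eq:x0}
x_0\leq(v_n\wedge V_0)\,Y_0^{\alpha/2},\qquad Y_0=2+10\Big|\frac r{r-\xi_0}\Big|,\qquad\E Y_0^\gamma\leq C_K .
\end{equation}
In particular, $\limsup\E x_0\leq2$.

\emph{Step 2: outside the copying range.} By Lemma \ref{lem:one}(i), the numerator of $X_0$ is at most $C|g_0|\Delta(w;\bG)\tau^{-2/\alpha}$. Call \emph{copying range} the set
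\[
(x_0\vee V_{(2)})^2<t<V_{(1)}V_{(2)} .
\]
Outside this range,
\begin{equation}\label{eq:outside}
X_0\leq C\min(1,x_0/\tau)^{2/\alpha}.
\end{equation}
Indeed, if $t\geq V_{(1)}V_{(2)}$, then $\Delta(w;\bG)=1$. The denominator of $X_0$ is at least $1$, and $X_0\leq1+\|D(\cdot\,;\bG)\|_w\leq C$, so \eqref{eq:outside} holds. In the remaining case, two of the numbers $|wg_0|,|wG_1|,\ldots,|wG_d|$ are at least $1$. Then \eqref{eq:outside} follows from Lemma \ref{lem:poly}(ii) and Lemma \ref{lem:one}(i).

Since $\tau\geq t/V_{(1)}$, the complement of the copying range contributes at most $C^\gamma\,\E[2x_0V_{(1)}]$ to the integral in \eqref{eq:step1}. The range itself has measure at most $V_{(1)}^2$. So, for any constant $C_1$ depending on $p$, its part where $X_0\leq C_1$ contributes at most $C^\gamma\,\E V_{(1)}^2$, and so does the term $1\wedge X_0$. By Proposition \ref{prop:trop}(i), all these contributions are absorbed in $C_0$.

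\emph{Step 3: inside the copying range.} It remains to bound the integral of $(\delta X_0)^\gamma\one_{X_0>C_1}$ over this range. At the cost of a factor $d(d-1)$, assume that $V_1=V_{(1)}$ and $V_2=V_{(2)}$. Put $c=g_0+G_3+\cdots+G_d$. In the range, $|wG_1|>1$, while $|wg_0|$ and all other $|wG_k|$ are less than $1$. Lemma \ref{lem:poly}(ii) gives
\[
X_0\leq C\min\Big(|w^2g_0G_1|,\ \frac{|g_0|}{|c+G_2|}\Big).
\]

If $G_2$ is pinned, the first bound gives $X_0\leq C|wG_2|\,|zG_1|$. Moreover,
\[
\int_{t>V_2^2}|wG_2|^\gamma\,d\Lambda=\frac{V_2^2}{\gamma/\alpha-1}.
\]
By independence and \eqref{eq:zG}, this case contributes $o(1)$.

Suppose that $G_2$ is not pinned. Let $m=\max_{k\geq3}V_k$, with $m=0$ if $d=2$, and let $\bar x=x_0\vee m$. We have $\max(|c|,|G_2|)\geq\bar x^{2/\alpha}/p$. Hence
\[
X_0\leq C\,(x_0/\bar x)^{2/\alpha}\,\frac{\max(|c|,|G_2|)}{|c+G_2|}.
\]
For $C_1$ large, $X_0>C_1$ forces $|c+G_2|\leq|g_0|$, and so $V_2\leq p^{\alpha/2}\bar x$. Thus $t$ lies in $(\bar x^2,p^{\alpha/2}V_1\bar x)$, a set that does not depend on $G_2$. We integrate over $G_2$ with Lemma \ref{lem:Gamma}(i). The contribution of this case is at most
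\[
C^\gamma(2+K)\,d(d-1)\,\E\Big[\min(1,x_0/v_n)^{2\gamma/\alpha}\,(x_0/\bar x)^{2\gamma/\alpha}\,\bar x\,(p^{\alpha/2}V_1-\bar x)^+\Big].
\]
The integrand is at most $pV_1^2$, so it is uniformly integrable. The expectation tends to $0$ if $\ell=0$. By \eqref{eq:x0}, it also tends to $0$ if $v=\infty$ or $v=0$.

Let $0<v<\infty$, and pass to a joint limit in law of all the variables. By \eqref{eq:x0}, $x_0\leq v\wedge V_0$ in the limit. Since $\gamma/\alpha\to\infty$, only the event $\{x_0=v,\ m\leq v\}$ contributes, and $V_0\geq v$ on this event. The upper limit of the expectation is therefore at most $\P(V\geq v)\,q(v)^{d-2}\phi(v)$. By Proposition \ref{prop:trop}(ii), this equals $\kappa(v)/(d(d-1))$; both vanish if $v=\ell$. This proves \eqref{eq:goal}.
\end{proof}

\begin{corollary}\label{cor:adm}
If $\alpha\leq\alpha_1$ and $\varepsilon=0$, every $z\in\C_+$ is admissible.
\end{corollary}

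\begin{proof}
First let $\varepsilon>0$. The function $\Phi(\zeta)=\E|1-\chi\zeta|^{-\gamma}$ is continuous on the Riemann sphere. With $\zeta(z)=z^{-1}\sum_e\Sigma_e$, we have
\[
Q=\sup_{|s|\geq1/4}\E\,\Phi(\zeta(z)/s).
\]
The function $\zeta$ is continuous and does not vanish on $\C_+$, and $\Phi(a\,\cdot)\to\Phi$ uniformly as $a\to1$. Hence $Q$ is continuous in $z$, and so is $\E V$. As $\eta\to\infty$ we have $\zeta(i\eta)\to0$, so $Q\to1$ and $\E V\to0$ at $z=i\eta$.

The set of admissible $z$ is thus nonempty and closed. It is open by Proposition \ref{prop:improve}, so it is all of $\C_+$. As $\varepsilon\to0$, $A^\varepsilon$ converges to $A$ on a common core, hence in the strong resolvent sense \cite[Theorem VIII.25]{RS}. Fatou's lemma concludes the proof.
\end{proof}

\section{Pure point spectrum}\label{sec:pp}

In this section we prove Theorem \ref{thm:main}. We take $\varepsilon=0$ and put $\sigma=\gamma^2=\alpha^{2/3}$.

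\subsection{A contraction estimate}

\begin{proposition}\label{prop:contract}
There are $\alpha_0\leq\alpha_1$, $\lambda<1$ and $C$, depending only on $p$, with the following property. For all $\alpha\leq\alpha_0$ and $z\in\C_+$, there is a continuous function $h$ with $x/C\leq h(x)\leq Cx$ such that
\[
\mathcal Kh(g):=d\int\E\big[\rho^\sigma h(V_o)\mid G_1=g\big]\,d\Lambda\leq\lambda\,h([g])\qquad\text{whenever }\Im g<0 .
\]
\end{proposition}

\begin{proof}
Otherwise there are parameters with $\alpha_n\to0$ for which the statement fails with $\lambda=1-1/n$ and $C=n$. They are admissible by Corollary \ref{cor:adm}. We may assume that $\ell_n\to\ell$ and that $V$ converges in law. Let $h(x)=xk(x)$, where $k$ is given by Proposition \ref{prop:trop}(iii). If $\ell=0$, take $k=1$ and $\cL=0$. To reach a contradiction, it suffices to prove that
\begin{equation}\label{eq:K}
\limsup_n\frac{\mathcal Kh(g_n)}{x_n}\leq\cL k(x)\qquad\text{whenever }x_n=[g_n]\to x\in[0,\infty].
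\end{equation}

Let $\omega(y)=\sup\{h(x')/h(x''):1/y\leq x'/x''\leq y\}$. Since $k$ is continuous and positive on $[0,\infty]$, we have $\omega(y)=O(y)$, and $\omega(y)\to1$ as $y\to1$. Fix $\epsilon>0$. For large $n$ and all $Y\geq1$,
\[
Y^\sigma\omega(Y^{\alpha/2})\leq1+\epsilon+\epsilon Y^{\gamma/4}.
\]
Then \eqref{eq:compare} gives
\[
\rho^\sigma h(V_o)\leq R^{2/\gamma}\,h(V_0\wedge\tau)\,(1+\epsilon+\epsilon Y^{\gamma/4}).
\]
Let $m\geq m'$ be the two largest of $V_2,\ldots,V_d$. Use $R^{2/\gamma}\leq R^2$, \eqref{eq:Y} and Lemma \ref{lem:one}(iii). The terms containing $\epsilon$ contribute to $\mathcal Kh(g_n)/x_n$ at most
\[
O(\epsilon)\,\E\big[(m^2+2V_0^2)(1+\Theta^{1/2})\mid G_1=g_n\big]=O(\epsilon).
\]
It remains to consider
\[
M_n=\frac d{x_n}\,\E\int_0^\infty R^{2/\gamma}\,h(V_0\wedge\tau)\,dt .
\]
If $\ell=0$, then $M_n\leq d\,\E(m^2+2V_0^2)\to0$. Let $\ell>0$, and couple the $V_i$, $i\neq1$, so that they converge almost surely. We use the variable $t$ on $\{t<m^2\}$ and the variable $s=t/(x_n\vee m)$ on $\{t\geq m^2\}$. Lemma \ref{lem:one}(iii) provides uniformly integrable dominating functions. By the reverse Fatou lemma, only the set where the limit of $R$ equals $1$ contributes. This set is described by Lemma \ref{lem:one}(ii).

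Suppose that $0<x<\infty$.
\begin{itemize}
\item For $t\geq m^2$, write $t=xv$. Then $R=1$ means that $m\leq x\wedge v$ and $\tau=v\leq V_0$. This part contributes $\cL_1k(x)$.
\item For $t<m^2$, up to a null set, $R=1$ means that $m'\leq x$, $x^2\leq t\leq xm$ and $\tau=x\leq V_0$. This part contributes $d(d-1)\,\P(V\geq x)\,\phi(x)\,q(x)^{d-2}k(x)=\kappa(x)k(x)$.
\end{itemize}
If $x=0$, then $R\to0$ and $M_n\to0$. If $x=\infty$, then $R\to0$ on $\{t<m^2\}$. On the complement, $R\to1$ only if $m\leq s\leq V_0$, and then $\tau\to s$. This contributes $\cL_1k(\infty)$. We have proved \eqref{eq:K}.
\end{proof}

From now on $\alpha\leq\alpha_0$ is fixed. Let $I$ be a bounded open interval whose closure does not contain $0$, and let $\mathcal Z=I+i(0,1]$. Put
\[
b=\lambda^{-1/(2\sigma)},\qquad W=W(z)=\sum_vb^{|v|}\,|\psi_v/\psi_o|^2 .
\]

\begin{lemma}\label{lem:tight}
The variables $W$, $|G|$ and $1/|G|$ are tight over $z\in\mathcal Z$.
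\end{lemma}

\begin{proof}
For $|G|^{\pm1}$, use Corollary \ref{cor:adm} and Lemma \ref{lem:limit}(i). Let $Z^{(n)}$ be $|G|$ times the part of $W$ with $|v|\leq n$. By Lemma \ref{lem:rec},
\[
Z_o^{(n+1)}=|G_o|+b\sum_{|j|=1}\rho_jZ_j^{(n)},
\]
where $\rho_j$ is defined as in \eqref{eq:rho}. Raise this identity to the power $\sigma$, multiply by $h(V_o)$, and apply the Mecke formula and Proposition \ref{prop:contract}. The numbers $u_n=\E[h(V)(Z^{(n)})^\sigma]$ satisfy $u_{n+1}\leq u_0+\sqrt\lambda\,u_n$. By monotone convergence and \eqref{eq:zG},
\[
\E\big[|G|^{\sigma+\alpha/2}W^\sigma\big]\leq C\,\E|G|^{\sigma+\alpha/2}\leq C|z|^{-\sigma-\alpha/2}.
\]
The tightness of $W$ follows from that of $1/|G|$.
\end{proof}

\subsection{From the resolvent to eigenvectors}

\begin{lemma}\label{lem:wegner}
As $L\to\infty$, $\ \sup_{z\in\mathcal Z}\E\big[|\Im G|;\,W>L\big]\to0$.
\end{lemma}

\begin{proof}
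In this proof, constants may depend on $\alpha$ and $I$. Color the hyperedges at the root red or blue by independent fair coins. Then $\xi_o=\xi^{\rm r}+\xi^{\rm b}$ and $W=1+W^{\rm r}+W^{\rm b}$. By Lemma \ref{lem:rec}, the pairs $(\xi^{\rm r},W^{\rm r})$ and $(\xi^{\rm b},W^{\rm b})$ are independent and have the same law. By Lemma \ref{lem:tight}, it suffices to bound $\E[|\Im G|\mid\xi^{\rm r},W^{\rm r}]$ by a constant.

We have $\Im G<0$ and $G=-i\int_0^\infty e^{iu(z-\xi_o)}du$. So this conditional expectation is at most
\[
\int_0^\infty|\E e^{-iu\xi^{\rm b}}|\,du=\int_0^\infty\exp\Big(-\frac12\,\E\int\big(1-\Re e^{-iu\Sigma}\big)\,d\Lambda\Big)du .
\]
By Lemma \ref{lem:tight}, with probability bounded below, all the $G_j$ lie in a fixed annulus and in a common sector of angle $\pi/4$. On this event $\Sigma=w^2\sum_jG_j+O(|w|^3)$ for small $w$, and $|\sum_jG_j|$ is bounded below. So there are $c,c'>0$ such that $c'\leq|u\Sigma|\leq1$ whenever $u\geq1$ and $c\leq|w|\sqrt u\leq2c$.

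For $\Im\zeta\leq0$ and $|\zeta|\leq1$, the quantity $1-\Re e^{-i\zeta}$ is at least a constant times $|\zeta|^2$. The integrand above is therefore at most $\exp(-c''u^{\alpha/2})$ for $u\geq1$, and the integral is bounded.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\mu_o$ be the spectral measure of $A$ at $\delta_o$, and let $P_E$ be the spectral projection on $\{E\}$. Let $\mathcal S_L$ be the set of atoms $E$ of $\mu_o$ for which $\varphi^E=P_E\delta_o/\mu_o(\{E\})$ satisfies $\sum_vb^{|v|}|\varphi^E(v)|^2\leq L$. Each such atom has mass $\|\varphi^E\|^{-2}\geq1/L$, so $\mathcal S_L$ is finite.

We claim that, as $\eta\to0$, the function $|\Im G_o|\one_{W\leq L}$ evaluated at $E+i\eta$ tends to $0$, uniformly for $E$ in compact subsets of $I\setminus\mathcal S_L$. On $\{W\leq L\}$ we have $|\Im G_o|=\eta\|\psi\|^2\leq\eta L|G_o|^2$. If the claim fails, there is therefore a sequence $z_n\to E\in I\setminus\mathcal S_L$ with $W(z_n)\leq L$ and $|G_o(z_n)|\to\infty$. Along a subsequence, $\psi/G_o$ converges weakly to a vector $\varphi$ with $\varphi(o)=1$. Since $(z_n-A)\psi/G_o=\delta_o/G_o\to0$, we have $A\varphi=E\varphi$. The vector $\varphi$ lies in the cyclic subspace of $\delta_o$, so $\varphi=\varphi^E$. By Fatou's lemma $E\in\mathcal S_L$, a contradiction.

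The measures $\pi^{-1}|\Im G_o(E+i\eta)|\,dE$ converge weakly to $\mu_o$. The claim thus gives
\[
\mu_o(I\setminus\mathcal S_L)\leq\liminf_{\eta\to0}\frac1\pi\int_I|\Im G_o(E+i\eta)|\,\one_{W(E+i\eta)>L}\,dE .
\]
By Fatou's lemma and Lemma \ref{lem:wegner}, $\E\mu_o(I\setminus\mathcal S_L)\to0$ as $L\to\infty$. There is almost surely no atom at $0$, because $\E V\leq3$ at $z=i\eta$ for every $\eta>0$. Hence $\mu_o$ is almost surely carried by $\bigcup_L\mathcal S_L$.

We transfer this property to the other vertices. In the Mecke formula, the hypertree with an added hyperedge at the root has the same law when it is seen from any vertex of that hyperedge. So, for any null set $\mathcal B$ of rooted weighted hypertrees, the expected number of neighbors of $o$ from which the hypertree lies in $\mathcal B$ is zero. By induction on the distance, the property holds at every vertex.

Consequently the nonzero vectors $P_E\delta_v$ form a countable total family, and they all belong to $\ell^2(b^{|\cdot|})$. The Gram--Schmidt procedure in each eigenspace gives the required basis. Finally, $b=\exp(c\,\alpha^{-2/3})$ with $c=\frac12\log(1/\lambda)$.
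\end{proof}

\section{Application: dynamics of the contracted tensor}\label{sec:app}

In this section we return to the matrix $A_N$. Put $B_N=(p-1)!^{1/\alpha}A_N/(p-2)!$. An entry $T_e$ with distinct indices adds $w_e=(p-1)!^{1/\alpha}T_e$ to $(B_N)_{a,b}$ for all $a\neq b$ in $e$. Multiplying $A_N$ by a constant only rescales time, so we may work with $B_N$.

\begin{proof}[Proof of Corollary \ref{cor:N}]
For a self-adjoint operator $B$ and a vertex $v$, set
\[
\Phi_{k,s}(B,v)=\inf_{|S|\leq k}\ \sup_{|u|\leq s}\|\one_{S^c}\,e^{iuB}\delta_v\| .
\]
This is a $1$-Lipschitz function of the trajectory $(e^{iuB}\delta_v)_{|u|\leq s}$ for the uniform norm. By Theorem \ref{thm:main}, the orbit of $\delta_o$ under $e^{iuA}$ is relatively compact. Hence $\Phi_{k,\infty}(A,o)\to0$ almost surely as $k\to\infty$. It is therefore enough to show that $\Phi_{k,s}(B_N,1)$ converges in law to $\Phi_{k,s}(A,o)$ for fixed $k$ and $s$.

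Let $B_{N,\delta}$ and $A_\delta$ be obtained by keeping only the weights with $|w|>\delta$; for $B_N$ the same rule is applied to entries with repeated indices. On average only $O(1)$ such entries are kept, so with high probability they avoid any fixed neighborhood of the vertex $1$. The other kept entries form an Erd\H os--R\'enyi hypergraph with edge probability $(1+o(1))(p-1)!\,\delta^{-\alpha}N^{1-p}$. Their weights are independent, and their law converges to $\Lambda$ conditioned on $\{|w|>\delta\}$.

By \cite[Theorem 4.4]{BI}, the Erd\H os--R\'enyi hypergraph with edge probability $cN^{1-p}$ converges locally to the Galton--Watson hypertree with a Poisson number of offspring hyperedges, of mean $c/(p-1)!$. A monotone coupling absorbs the factor $1+o(1)$. We can thus couple and label the components of the roots so that $B_{N,\delta}\delta_v\to A_\delta\delta_v$ for every $v$.

By Lemma \ref{lem:sa} and \cite[Theorems VIII.21 and VIII.25]{RS}, the trajectories converge at each time. They are uniformly Lipschitz, so they converge uniformly on $[-s,s]$. For the same reason, the trajectories of $A_\delta$ converge to that of $A$ as $\delta\to0$.

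It remains to remove the truncation at finite $N$. Karamata's theorem gives
\[
\limsup_NN^{p-1}\,\E\big[|w_e|^j;|w_e|\leq\delta\big]=O(\delta^{j-\alpha}),\qquad j=1,2 .
\]
Each entry of $B_N-B_{N,\delta}$ is a sum of at most $N^{p-2}$ independent terms of this kind, with bounded multiplicities. Hence $\limsup_NN^{-1}\E\|B_N-B_{N,\delta}\|_{\rm HS}^2=O(\delta^{2-\alpha})$. Duhamel's formula and exchangeability of the coordinates give
\[
\E\sup_{|u|\leq s}\|(e^{iuB_N}-e^{iuB_{N,\delta}})e_1\|^2\leq\frac{4s^2}N\,\E\|B_N-B_{N,\delta}\|^2_{\rm HS}.
\]
Letting $N\to\infty$ and then $\delta\to0$ completes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AAT} R. Abou-Chacra, P. W. Anderson and D. J. Thouless. A selfconsistent theory of localization. \emph{J. Phys. C} 6, 1973.
\bibitem{ABL} A. Aggarwal, C. Bordenave and P. Lopatto. Mobility edge for L\'evy matrices. arXiv:2210.09458.
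\bibitem{ALY} A. Aggarwal, P. Lopatto and H.-T. Yau. GOE statistics for L\'evy matrices. \emph{J. Eur. Math. Soc.} 23, 2021.
\bibitem{AM} M. Aizenman and S. Molchanov. Localization at large disorder and at extreme energies: an elementary derivation. \emph{Comm. Math. Phys.} 157, 1993.
\bibitem{AW} M. Aizenman and S. Warzel. Resonant delocalization for random Schr\"odinger operators on tree graphs. \emph{J. Eur. Math. Soc.} 15, 2013.
\bibitem{BI} R. Bonnin and A. Imbert. Spectral aspects of random heavy-tailed tensors. arXiv:2607.24695.
\bibitem{BCC} C. Bordenave, P. Caputo and D. Chafa\"i. Spectrum of large random reversible Markov chains: heavy-tailed weights on the complete graph. \emph{Ann. Probab.} 39, 2011.
\bibitem{BG13} C. Bordenave and A. Guionnet. Localization and delocalization of eigenvectors for heavy-tailed random matrices. \emph{Probab. Theory Related Fields} 157, 2013.
\bibitem{BG17} C. Bordenave and A. Guionnet. Delocalization at small energy for heavy-tailed random matrices. \emph{Comm. Math. Phys.} 354, 2017.
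\bibitem{CB} P. Cizeau and J.-P. Bouchaud. Theory of L\'evy matrices. \emph{Phys. Rev. E} 50, 1994.
\bibitem{LP} G. Last and M. Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2018.
\bibitem{PT} D. Prado Bandeira and M. Tarzia. Anderson localization on Husimi trees and its implications for many-body localization. arXiv:2601.04155.
\bibitem{RS} M. Reed and B. Simon. \emph{Methods of Modern Mathematical Physics I: Functional Analysis}. Academic Press, 1980.
\bibitem{SW} B. Simon and T. Wolff. Singular continuous spectrum under rank one perturbations and localization for random Hamiltonians. \emph{Comm. Pure Appl. Math.} 39, 1986.
\bibitem{TBT} E. Tarquini, G. Biroli and M. Tarzia. Level statistics and localization transitions of L\'evy matrices. \emph{Phys. Rev. Lett.} 116, 2016.
\bibitem{W} J. W\"astlund. Replica symmetry of the minimum matching. \emph{Ann. of Math.} 175, 2012.
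\end{thebibliography}
\end{document}
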